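# Nonlinear Sparse AUC Maximization Collapses to the Linear Case under Universal Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal perturbation adds one fixed vector to every input. It cannot change the AUC of a linear scorer, because all scores move by the same amount. We ask how much of the advantage of a nonlinear scorer can survive it. For log-concave classes, we prove that every scorer built from $k$ linear features has a $k$-sparse universal perturbation that raises its ranking loss to that of the best linear scorer on those features, up to a factor $O(\log^5 k)$. For Gaussian-smoothed classes, the factor is independent of both $k$ and the input dimension, and finite covariance suffices. The scorer may be any measurable function, and the loss is the true AUC loss. For the random attack we use, the dependence on the noise level is optimal up to logarithms in two regimes. Some regularity of the data is necessary: on every large generic dataset, with arbitrary labels, a bounded number of Fourier features attains AUC close to one under all universal perturbations.

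## 1 Introduction

When positive cases are rare, a model is judged by how it orders instances. A screening program that can follow up on one patient in a hundred needs the ill at the top of its list. The Area Under the ROC Curve (AUC) measures this ability. Nonlinear scorers can order instances far better than linear ones, and sparsity keeps them cheap and interpretable.

Wang, Liu, and Gu combine these aims in a compositional hard-thresholding algorithm. They apply it in two opposite directions. They maximize the AUC of sparse Fourier feature models, and they minimize the AUC of a fixed network over sparse universal perturbations. Together, the two tasks raise a question that an optimization guarantee does not answer:

*How large can the AUC of a sparse nonlinear scorer remain under a sparse universal perturbation?*

Linear scorers are immune to the attack. The models trained in that work can be completely vulnerable. If $h(x)=\sum_{l\le k}w_l\cos(\omega_l^\top x)$ has linearly independent frequencies, a $k$-sparse solution of the equations $\omega_l^\top\delta=\pi$ gives $h(x+\delta)=-h(x)$, which reverses the ranking. One might hope that a better architecture or adversarial training would retain the benefit of nonlinearity. We prove a limit on all such methods.

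Our contributions are the following.

- We prove that, for log-concave or Gaussian-smoothed classes, no scorer under attack beats the best linear scorer by more than an explicit factor. Neither this factor nor the norm of the perturbation depends on the input dimension (Theorem 1).
- We construct sparse Fourier scorers that fit arbitrary labels on generic finite datasets and resist every universal perturbation (Theorem 2). Thus the collapse is not distribution-free, and robustness on a training set does not certify robustness on the population.
- We give examples that nearly match our dependence on the noise level, and match the dependence of the perturbation's norm and sparsity on $k$ (Section 5).

## 2 Related Work

**AUC Maximization.** Stochastic methods usually replace the ranking loss by a square loss with a pointwise reformulation (Ying, Wen, and Lyu 2016). Yang et al. (2020) add an $\ell_0$ constraint, and Wang, Liu, and Gu allow nonlinear scorers. Gao and Zhou (2015) study when such surrogates are consistent. None of these results bounds the true AUC under attack.

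**Universal Perturbations.** Moosavi-Dezfooli et al. (2017) discovered these perturbations. Existence theorems assume geometric structure in the decision regions (Moosavi-Dezfooli et al. 2018; Dohmatob, Guo, and Goibert 2022). The bounds for arbitrary classifiers of Fawzi, Fawzi, and Fawzi (2018) and Shafahi et al. (2019) let the perturbation depend on the input. Results about classification do not transfer to ranking, since a shift that defeats a linear classifier preserves its ordering. To our knowledge, Theorem 1 is the first bound on the AUC of arbitrary scorers under universal perturbations.

**Invariant Orders and Couplings.** Continuous preferences that are exactly translation invariant have linear representations (Blackwell and Girshick 1954). We need a quantitative version for orders that are correct only on most pairs. For smoothed classes, we combine the Gaussian level-one inequality (see Talagrand 1996) with Rademacher–Menshov chaining. The use of sums of dependent Gaussians was suggested by work on Talagrand's convexity problem (Hua, Song, and Tudose 2026), whose theorems we do not need. For log-concave classes, we prove a high-dimensional relative of complete mixability (Wang and Wang 2011). That proof uses stochastic localization (Eldan 2013) as a martingale embedding, following Eldan, Mikulincer, and Zhai (2020).

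## 3 Method

### 3.1 Preliminaries and Notations

Let $x^+,x^-\in\mathbb R^d$ be independent draws from the two classes, and let $z=x^+-x^-$. The ranking loss of a measurable scorer $h$ is

$$\mathcal L(h)=1-\mathrm{AUC}(h)=\Pr[h(x^+)<h(x^-)]+\tfrac12\Pr[h(x^+)=h(x^-)].$$

Write $h_\delta(x)=h(x+\delta)$. We call $h$ **$k$-sparse with index space $V$** if it depends only on the projection of $x$ onto a $k$-dimensional subspace $V$. Examples are arbitrary functions of $k$ coordinates, models with $k$ Fourier features, and networks with $k$ first-layer units. Every scorer is $d$-sparse.

The linear benchmark and its logarithmic scale are

$$\lambda=\inf_{w\in V}\mathcal L(x\mapsto w^\top x)\le\tfrac12,\qquad \Lambda=2\ln(4/\lambda).$$

We assume $\lambda>0$, since otherwise there is nothing to prove. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $C$ and $c$ denote positive absolute constants.

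### 3.2 Equivalent Reformulation

For a convex function $\varphi:\mathbb R\to[0,\infty)$, let $f(h)=\mathbb E\,\varphi(h(x^+)-h(x^-))$. The choice $\varphi(t)=(1-t)^2$ is the objective of Wang, Liu, and Gu. A standard averaging argument shows that its robust version is exactly a linear problem.

**Proposition 1.** *(Proof in Appendix A) For any class distributions, with $h$ ranging over Lipschitz scorers with index space $V$,*

$$\inf_h\ \sup_{\delta\in V}f(h_\delta)=\inf_{w\in V}f(x\mapsto w^\top x).$$

The proof relies on Jensen's inequality. For the true AUC the statement is false, by Theorem 2, so a different argument is needed.

### 3.3 Algorithm

The attack uses only the index space and evaluations of the loss.

> **Algorithm 1: Random Sparse Attack**
>
> **Input:** scorer $h$, index space $V$, scale $\rho$, number of trials $S$
>
> 1. Draw $\delta_1,\dots,\delta_S$ independently from $\mathcal N(0,\rho^2I_V)$.
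> 2. Let $\delta$ be the draw with the largest loss $\mathcal L(h_{\delta_s})$.
> 3. Choose $k$ coordinate vectors whose projections span $V$.
>
> **Output:** their linear combination $\delta'$ whose projection onto $V$ is $\delta$

The output satisfies $\|\delta'\|_0\le k$ and $h_{\delta'}=h_\delta$. If $V$ is a coordinate subspace, then $\delta'=\delta$.

## 4 Robustness Analysis

### 4.1 Basic Assumptions

Suppose that both classes have covariance at most $B^2I$. We use either of two assumptions.

**Assumption 1. *Smoothed classes.*** *We have $z=a+\sigma g$, where $\sigma>0$ and $g\sim\mathcal N(0,I)$ is independent of $a$. In addition, one of the following holds:*

*(a) $\mathrm{Cov}(a)\preceq K^2I$;*

*(b) $\mathbb E\exp(\theta^\top(a-\mathbb Ea))\le\exp(K^2\|\theta\|^2/2)$ for all $\theta$;*

*(c) the support of $a$ has diameter at most $K$.*

We call $\kappa=1+K/\sigma$ the condition number. The decomposition of $z$ holds whenever at least one class is observed through Gaussian noise.

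**Assumption 2. *Log-concave classes.*** *Each class has a log-concave density.*

### 4.2 Main Theorem

**Theorem 1.** *(Proof in Appendices B and C) Define $N$ by the following table.*

| Assumption | 1(a) | 1(b) | 1(c) | 2 |
|---|---|---|---|---|
| $N$ | $\kappa^2\Lambda/\lambda$ | $\kappa^2\Lambda^2$ | $\kappa\sqrt\Lambda+\Lambda$ | $\ln^5(ek)$ |

*Let $\rho\ge CBN^2\sqrt{k/\lambda}$ and $\delta\sim\mathcal N(0,\rho^2I_V)$. Then every measurable scorer with index space $V$ satisfies*

$$\mathbb E_\delta\,\mathcal L(h_\delta)\ \ge\ \frac{\lambda}{CN}.\tag{1}$$

*If Assumption 1(a) holds and the class means are equal, the statement also holds with $\lambda$ replaced by $1$ and $N=\kappa^2$.*

**Corollary 1.** *(Proof in Appendix B) Under either assumption, with $h$ ranging over scorers with index space $V$,*

$$\frac{\lambda}{CN}\ \le\ \inf_h\ \sup_{\|\delta\|_0\le k}\mathcal L(h_\delta)\ \le\ \lambda .$$

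*The same bounds hold if the sparsity constraint is replaced by $\delta\in V$ and $\|\delta\|\le CBk\,N^2\sqrt{\ln(N/\lambda)/\lambda}$.*

**Remark 1.** Without an attack, a nonlinear scorer can have loss $e^{-\Omega(k)}$ while $\lambda=1/2$ and $\kappa=1$ (Example 3). Theorem 1 reduces this exponential advantage to a constant factor. The law of $\delta$ depends on the scorer only through $V$, so (1) also applies to randomized scorers with a fixed index space.

The next theorem shows that $N$ cannot be replaced by an absolute constant for all distributions, even if the attacker chooses the worst $\delta$ with no budget.

**Theorem 2.** *(Proof in Appendix D) For every $\varepsilon>0$ there are a trigonometric polynomial $\Phi$ and an integer $n_0$ with the following property. Take any dataset with at least $n_0$ points in each class, whose first coordinates are linearly independent over $\mathbb Q$. Then, for some $\omega\in\mathbb R$, the scorer $h(x)=\Phi(\omega x_1)$ has empirical loss $\mathcal L(h_\delta)\le\varepsilon$ for all $\delta\in\mathbb R^d$. If sufficiently small Gaussian noise is added to the data, the loss is at most $2\varepsilon$ for all $\delta$.*

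**Remark 2.** Samples from densities satisfy the independence condition almost surely. The labels are arbitrary, so $\lambda$ can be close to $1/2$. The number of Fourier features depends only on $\varepsilon$.

## 5 Examples

**Example 1: the factor for bounded classes.** Let $d=\sigma=1$, let $T$ be large, and put $t=\sqrt{2\ln T}$. Take $x^-=0$ and $x^+=a+g$, with $a$ uniform on $\{t,t-T\}$. Then $\kappa\asymp T$ and $\lambda\ge1/3$.

Let $h(x)$ be the fractional part of $x/T$. The pair is ranked correctly if $|g|<t$ and $\delta\bmod T\in[0,T-2t)$. For $\rho\ge T$, the density of $\delta\bmod T$ is at most $2/T$. Hence

$$\mathbb E_\delta\mathcal L(h_\delta)\le(2+4t)/T=O(\sqrt{\ln\kappa}/\kappa).$$

So (1) has the right dependence on $\kappa$ in case 1(c), up to a factor $\sqrt{\ln\kappa}$.

**Example 2: the factor for equal means.** In Example 1, give the value $t-T$ probability $t/T$. The means are now equal, and $K^2=t(T-t)$. The same scorer has expected loss $O(\ln\kappa/\kappa^2)$. So the last assertion of Theorem 1 is sharp up to a factor $\ln\kappa$.

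**Example 3: the budget.** Let $x^+\sim\mathcal N(0,2I_k)$ and $x^-\sim\mathcal N(0,I_k)$, so that $\kappa=1$ and $\lambda=1/2$.

For $h(x)=\|x\|^2$, the perturbed score difference has mean $k$ and variance $10k+12\|\delta\|^2$. A constant loss therefore requires $\|\delta\|=\Omega(k)$.

For $h(x)=-\sum_i\cos x_i$, each unperturbed coordinate contributes $e^{-1/2}-e^{-1}>0.23$ to the mean difference. Each perturbed coordinate contributes at least $-2$. By Hoeffding's inequality, the loss is $e^{-\Omega(k)}$ whenever $\|\delta\|_0\le k/20$.

Thus both budgets in Corollary 1 have the optimal order in $k$. In particular, dense scorers can resist the sparse attacks that defeat sparse scorers.

**Example 4: pointwise versus pairwise ranking.** Let $x^-=0$ and $x^+=a+g$. Let the coordinates of $a$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. The means are equal, so every scorer has loss at least $c$ under attack. However, $\mathbb Ez_i^3=2$. The shift-invariant comparison $\operatorname{sign}\sum_i(x_i-x_i')^3$ therefore errs with probability $O(1/d)$. The perturbed pair still contains the information needed to rank it, and the obstruction in Theorem 1 is the transitivity of scores.

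## 6 Conclusion

For regular class distributions, universal perturbations reduce the advantage of every sparse nonlinear scorer to an explicit factor over linear ranking. For generic finite datasets, no such factor exists.

Several quantitative questions remain open. In case 1(b), the best dependence on $\kappa$ in (1) lies between roughly $\kappa$ and $\kappa^2$. We do not know whether any dependence on $k$ is needed for log-concave classes. Examples 1 and 2 concern random perturbations; for the worst perturbation, Theorem 2 shows only that the factor must grow with $\kappa$. We have not optimized the constants.

## References

Bansal, N.; Dadush, D.; Garg, S.; and Lovett, S. 2018. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*.

Blackwell, D.; and Girshick, M. A. 1954. *Theory of Games and Statistical Decisions*. Wiley.

Dohmatob, E.; Guo, C.; and Goibert, M. 2022. Origins of low-dimensional adversarial perturbations. arXiv:2203.13779.

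Dwivedi, R.; and Mackey, L. 2021. Kernel thinning. *COLT*.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

Eldan, R.; Mikulincer, D.; and Zhai, A. 2020. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48.

Fawzi, A.; Fawzi, H.; and Fawzi, O. 2018. Adversarial vulnerability for any classifier. *NeurIPS*.

Gao, W.; and Zhou, Z.-H. 2015. On the consistency of AUC pairwise optimization. *IJCAI*.

Hua, D. M.; Song, A.; and Tudose, S. 2026. On Talagrand's convexity conjecture. Preprint.

Klartag, B.; and Lehec, J. 2025. Isoperimetric inequalities in high-dimensional convex sets. *Bulletin of the AMS*, 62.

Lovász, L.; and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Moosavi-Dezfooli, S.-M.; Fawzi, A.; Fawzi, O.; and Frossard, P. 2017. Universal adversarial perturbations. *CVPR*.

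Moosavi-Dezfooli, S.-M.; Fawzi, A.; Fawzi, O.; Frossard, P.; and Soatto, S. 2018. Robustness of classifiers to universal perturbations: a geometric perspective. *ICLR*.

Shafahi, A.; Huang, W. R.; Studer, C.; Feizi, S.; and Goldstein, T. 2019. Are adversarial examples inevitable? *ICLR*.

Talagrand, M. 1996. How much are increasing sets positively correlated? *Combinatorica*, 16.

Toom, A. 1980. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Wang, B.; and Wang, R. 2011. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102.

Wang, W.; Liu, D.; and Gu, B. Towards nonlinear sparse AUC maximization via compositional stochastic hard thresholding.

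Yang, Z.; Zhou, B.; Lei, Y.; and Ying, Y. 2020. Stochastic hard thresholding algorithms for AUC maximization. *ICDM*.

Ying, Y.; Wen, L.; and Lyu, S. 2016. Stochastic online AUC maximization. *NeurIPS*.

## Appendix A: Proof of Proposition 1

Linear scorers give the inequality "$\le$".

Conversely, let $h$ be $L$-Lipschitz, and put $\bar h_\rho(x)=\mathbb E\,h(x+\rho g)$ with $g\sim\mathcal N(0,I_V)$. Then $\|\nabla\bar h_\rho\|\le L$ and $\|\nabla^2\bar h_\rho\|\le L/\rho$. Along a sequence $\rho\to\infty$, the vector $\nabla\bar h_\rho(0)$ converges to some $w\in V$. Consequently $\bar h_\rho(x)-\bar h_\rho(x')\to w^\top(x-x')$ for all $x,x'$. Jensen's inequality and Fatou's lemma give

$$\sup_{\delta\in V}f(h_\delta)\ge\liminf f(\bar h_\rho)\ge f(x\mapsto w^\top x).\qquad\square$$

## Appendix B: Proof of Theorem 1 and Corollary 1

Projection preserves the assumptions, so we identify $V$ with $\mathbb R^k$. After translating both classes and the scorer, we may assume $\mathbb Ex^-=0$.

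### B.1 Reduction to a centered law

For $b\sim\mathcal N(0,\rho^2I)$, define

$$q(u)=\Pr_b[h(b+u)\le h(b)].$$

Shifting $b$ by $v$ changes its law by at most $\|v\|/\rho$ in total variation. If a path ends no higher than it starts, then one of its steps fails to increase $h$. Therefore

$$q(u_1+\dots+u_n)\le\sum_iq(u_i)+\frac n\rho\sum_i\|u_i\|.\tag{2}$$

Let $\mathcal E$ be an event of probability $p$, independent of $\delta$. Suppose that the law $\nu$ of $z$ given $\mathcal E$ is centered. Put $D=B\sqrt{2k/p}$. Then $\mathbb E[\|x^-\|\mid\mathcal E]\le D$. Also $\int\|u\|\,d\nu\le D$, because

$$\int\|u\|^2d\nu\le\mathbb E[\|z-\mathbb Ez\|^2\mid\mathcal E]\le D^2.$$

Applying the shift bound with $v=x^-$ gives

$$2\,\mathbb E_\delta\mathcal L(h_\delta)\ge p\Big(\int q\,d\nu-\frac D\rho\Big).\tag{3}$$

In each case we will find such an event with $p\ge\lambda/6$, and an integer $n=O(N)$, for which

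$$\int q\,d\nu\ge\frac1{5n}.\tag{4}$$

Our choice of $\rho$ ensures $n^2D/\rho\le0.01$. So (3) and (4) imply (1).

**Lemma 1.** *Let $y$ have a density and a finite mean. Suppose that $\Pr[w^\top y\le0]\ge p_0>0$ for every $w\ne0$. Then, for some $w$, the event $\mathcal E=\{w^\top y<1\}$ has probability at least $p_0$ and satisfies $\mathbb E[y\mid\mathcal E]=0$.*

*Proof.* The function $\mathbb E(-w^\top y)_+$ is continuous and positive on the unit sphere. Hence the hinge risk $\mathbb E(1-w^\top y)_+$ is coercive. It is differentiable because $y$ has a density. At a minimizer, its gradient $-\mathbb E[y\mathbf 1_{\mathcal E}]$ vanishes. Finally, $\mathcal E$ contains $\{w^\top y\le0\}$. $\square$

### B.2 A dimension-free inequality for rankings

The next lemma requires $R$ to be large only compared with the spread of $Y$ in a single direction. The norm of $Y$ may be $\sqrt k$ times larger than that spread.

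**Lemma 2.** *Let $\mathbb EYY^\top\preceq\tau^2I$, and let $g$ be an independent standard Gaussian vector. For every $R>0$,*

$$\mathbb E\,q(Y+\sqrt2Rg)\ge\frac12-\frac{10\tau}R-\frac{(R+\tau)\sqrt k}\rho.$$

*Proof.* Define

$$F_b(t)=\Pr_g[h(b+Rg)\le t],\qquad M_b(y)=\sup_t|y^\top\nabla_bF_b(t)|.$$

Differentiating the Gaussian density gives $\nabla_bF_b(t)=R^{-1}\mathbb E[g\mathbf 1\{h(b+Rg)\le t\}]$.

*Step 1: chaining over thresholds.* Fix $b$. Breaking ties at random gives a uniform variable $U\in[0,1]$ such that, for each $t$, the events $\{h(b+Rg)\le t\}$ and $\{U\le F_b(t)\}$ agree almost surely.

For a dyadic interval $J$ of length $2^{-j}$, put $v_J=\mathbb E[g\mathbf 1\{U\in J\}]$ and $\theta=2^jv_J$. Jensen's inequality gives

$$e^{\|\theta\|^2}\le\mathbb E[e^{\theta^\top g}\mid U\in J]\le2^je^{\|\theta\|^2/2}.$$

Hence $\|v_J\|\le2^{-j}\sqrt{2j\ln2}$.

Up to a null set, every interval $[0,s]$ is a disjoint union of dyadic intervals, with at most one of each length $2^{-j}$, $j\ge1$. Thus

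$$R\,M_b(y)\le\sum_{j\ge1}\Big(\sum_{|J|=2^{-j}}(y^\top v_J)^2\Big)^{1/2}.$$

By Minkowski's inequality,

$$\big(\mathbb E_YM_b(Y)^2\big)^{1/2}\le\frac\tau R\sum_{j\ge1}2^{-j/2}\sqrt{2j\ln2}\le\frac{6\tau}R.\tag{5}$$

*Step 2: moving the base point.* We have $\|F_{b+y}-F_b\|_\infty\le\int_0^1M_{b+sy}(y)\,ds$. If $\|y\|\le\rho$, the likelihood ratio of $b+sy$ with respect to $b$ has second moment at most $e$. By Cauchy–Schwarz,

$$\mathbb E_bM_{b+sy}(y)\le\big(e\,\mathbb E_bM_b(y)^2\big)^{1/2}.$$

Combining this with (5) and $\Pr[\|Y\|>\rho]\le\tau\sqrt k/\rho$ gives

$$\mathbb E\|F_{b+Y}-F_b\|_\infty\le\frac{10\tau}R+\frac{\tau\sqrt k}\rho.$$

*Step 3: symmetry.* Let $g'$ be an independent copy of $g$. Exchangeability gives $\mathbb E_{g'}F_b(h(b+Rg'))\ge1/2$. Therefore

$$\Pr[h(b+Y+Rg)\le h(b+Rg')]\ge\tfrac12-\mathbb E\|F_{b+Y}-F_b\|_\infty.$$

By the shift bound, the left side differs from $\mathbb E\,q(Y+Rg-Rg')$ by at most $R\sqrt k/\rho$. Since $g-g'$ has the law of $\sqrt2g$, the lemma follows. $\square$

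### B.3 Smoothed classes

*Reserving part of the noise.* Write $z=y+\sigma_2g_2$ and $y=a+\sigma_1g_1$, with independent standard Gaussians and

$$\sigma_2^2=\sigma^2/\Lambda,\qquad\sigma_1^2=\sigma^2-\sigma_2^2.$$

On $[-\sigma\sqrt\Lambda,\sigma\sqrt\Lambda]$, the density of $\mathcal N(0,\sigma_1^2)$ is at least $e^{-1}$ times that of $\mathcal N(0,\sigma^2)$. The latter law has mass at most $2e^{-\Lambda/2}=\lambda/2$ outside this interval. Hence $\Pr[w^\top y\le0]\ge\lambda/(2e)\ge\lambda/6$ for every unit vector $w$.

Apply Lemma 1 to $y$ to obtain $\mathcal E$. Since $g_2$ is independent of $y$, the law $\nu$ is centered.

*Repeating the reserved noise.* Suppose that we can couple $y_1,\dots,y_n$, each with the law of $y$ given $\mathcal E$, so that $Y=\sum_iy_i$ satisfies

$$\mathbb EYY^\top\preceq\tau^2I,\qquad \tau^2\le\frac{n^2\sigma_2^2}{2\cdot10^4}.\tag{6}$$

Set $u_i=y_i+\sigma_2g$, using the same independent Gaussian vector $g$ for every $i$. Each $u_i$ has law $\nu$, and their sum is $Y+n\sigma_2g$.

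Apply Lemma 2 with $R=n\sigma_2/\sqrt2$. Then $\tau\le R/100$. Also $(R+\tau)\sqrt k\le nD$, because $\sigma^2\le2B^2$. With (2), we obtain

$$n\int q\,d\nu\ge0.5-0.1-0.01-0.01,$$

which proves (4). It remains to achieve (6) with $n=O(N)$.

*Case (a).* Here $\mathrm{Cov}(y\mid\mathcal E)\preceq(\kappa^2\sigma^2/p)I$. Independent copies give $\tau^2=6n\kappa^2\sigma^2/\lambda$. So $n=O(\kappa^2\Lambda/\lambda)$ suffices.

*Equal means.* Take $\mathcal E$ to be the whole space, $y=a$, and $\sigma_2=\sigma$. Then $p=1$, and independent copies give $\tau^2=nK^2$. So $n=O(\kappa^2)$ suffices.

*Case (b).* Every unit projection $\xi$ of $y-\mathbb Ey$ satisfies $\mathbb E\exp(\xi^2/(4\kappa^2\sigma^2))\le\sqrt2$. By Jensen's inequality,

$$\mathbb E[\xi^2\mid\mathcal E]\le4\kappa^2\sigma^2\ln(\sqrt2/p)\le4\kappa^2\sigma^2\Lambda.$$

Independent copies with $n=O(\kappa^2\Lambda^2)$ suffice.

*Case (c).* Let $m(a)=\mathbb E[y\mid a,\mathcal E]$. Given $a$ and $\mathcal E$, the vector $y$ is a Gaussian restricted to a halfspace or to the whole space. Its covariance is therefore at most $\sigma_1^2I$. The Jacobian of $m$ is this covariance divided by $\sigma_1^2$, so $m$ is 1-Lipschitz. Given $\mathcal E$, the vector $m(a)$ is centered and its support has diameter at most $K$. Thus $\|m(a)\|\le K$.

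We now use repeated halving, as in kernel thinning (Dwivedi and Mackey 2021). Bansal et al. (2018) prove that vectors of norm at most $K$ admit random signs whose signed sum is sub-Gaussian with variance proxy $40K^2$. Multiplying by one further random sign makes all the signs unbiased.

Start with $2^jn$ independent copies of $a$ given $\mathcal E$, where $2^j\ge n$. Pair them, sign the half-differences of their $m$-values, and keep the member of each pair selected by its sign. The new sum of $m$-values is half the old sum plus the signed sum, which is conditionally centered. After $j$ rounds, the sum has covariance at most $(1+\frac43\cdot40)K^2I\preceq55K^2I$.

Given the initial sample, each point survives with probability $2^{-j}$. After a random permutation, each of the $n$ survivors $a_i$ therefore has the required law. Draw the $y_i$ conditionally independently, from the law of $y$ given $a=a_i$ and $\mathcal E$. This gives $\tau^2=55K^2+n\sigma^2$. So $n=O(\kappa\sqrt\Lambda+\Lambda)$ suffices.

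### B.4 Log-concave classes

**Lemma 3.** *(Proof in Appendix C) Let $\nu$ be a centered law with a log-concave density on $\mathbb R^k$. For some $n\le C\ln^5(ek)$, there are random vectors $u_1,\dots,u_n$, each with law at most $2\nu$, whose sum is exactly zero with probability at least $1/2$.*

The difference $z$ is log-concave. Apply Lemma 1 with $y=z$, which gives $p\ge\lambda$. The conditional law $\nu$ is centered and log-concave. Since $q(0)=1$, Lemma 3 and (2) give

$$\tfrac12\le2n\int q\,d\nu+2n^2D/\rho.$$

This proves (4) and completes the proof of Theorem 1. $\square$

### B.5 Proof of Corollary 1

Linear scorers give the upper bound. For the lower bound, take the smallest $\rho$ allowed in Theorem 1, and let $L_0$ be the right side of (1). Since losses are at most one, $\mathcal L(h_\delta)\ge L_0/2$ with probability at least $L_0/2$. In particular, $O(N/\lambda)$ trials of Algorithm 1 find such a perturbation with probability $0.99$.

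By Gaussian concentration, $\|\delta\|\le\rho(\sqrt k+\sqrt{2\ln(4/L_0)})$ except with probability $L_0/4$. So some $\delta\in V$ satisfies both bounds. Algorithm 1 converts it into an equivalent $k$-sparse perturbation. $\square$

## Appendix C: Proof of Lemma 3

After a linear change of variables, $\nu$ has identity covariance. We use four known facts.

- **(F1)** Stochastic localization constructs from a Brownian motion $W$ a continuous adapted matrix process $A_t$, with $A_0=I$ and $0\preceq A_t\preceq I/t$. The process $A_t+\int_0^tA_s^2ds$ is a martingale, and $Z=\int_0^\infty A_t\,dW_t$ has law $\nu$ (Eldan 2013; Klartag and Lehec 2025).
- **(F2)** Let $\zeta$ be the first time at which $\|A_t\|=2$. Then $\Pr[\zeta\le t]\le e^{-1/(Ct)}$ for $t\le1/(C\ln^2(ek))$ (Klartag and Lehec 2025).
- **(F3)** Let $X_1,\dots,X_m$ be i.i.d. $k\times k$ matrices with $0\preceq X_i\preceq\theta^{-1}\mathbb EX_i$. Their sum lies between $2/3$ and $4/3$ times its mean, except with probability $2ke^{-m\theta/27}$ (Tropp 2012).
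- **(F4)** The density $\psi$ of $\nu$ satisfies $\psi(y)\ge e^{-Ck}\|\psi\|_\infty$ for $\|y\|\le1/9$ (Lovász and Vempala 2007, Theorem 5.14).

For a sufficiently small absolute constant $c_0$, set

$$t_0=c_0/\ln^2(ek),\qquad m=\lceil t_0^{-5/2}\rceil,\qquad n=3m.$$

We will couple three groups of $m$ localization processes so that their increments cancel.

*Step 1: the three groups have comparable covariances.* Put $\beta_t=2$ for $t\le t_0$ and $\beta_t=1/t$ afterwards. Let $\tilde A_t=A_t\mathbf 1\{\|A_t\|\le\beta_t\}$.

For $t\le t_0$, optional stopping in (F1) gives $\mathbb EA_{t\wedge\zeta}\succeq(1-4t_0)I$. By (F2),

$$\mathbb E\tilde A_t\succeq(1-4t_0-2\Pr[\zeta\le t_0])I\succeq I/2.$$

For $t>t_0$ we have $\tilde A_t=A_t$, and

$$\frac d{dt}(t\,\mathbb EA_t)=\mathbb E[A_t-tA_t^2]\succeq0.$$

So $\mathbb E\tilde A_t\succeq(t_0\beta_t/2)I$ for all $t$. It follows that

$$\mathbb E\tilde A_t^2\succeq(\mathbb E\tilde A_t)^2\succeq(t_0^2\beta_t^2/4)I\succeq(t_0^2/4)\tilde A_t^2.$$

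Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the sums of $\tilde A_t^2$ over the three groups. Suppose that the copies within each group are independent, with any dependence between groups. By (F3), at each fixed time, each $\Sigma_j$ is dominated by the sum of the other two, except with probability $3\eta$. Here

$$\eta=2k\exp(-t_0^{-1/2}/108).$$

*Step 2: cancelling the increments.* Divide $[0,T]$, where $T=\eta^{-1/2}$, into short intervals. Call an interval good if the three dominations hold at its left endpoint $t$.

On a good interval, take independent Brownian motions $U_{12},U_{23},U_{31}$. Give $U_{12}$ the covariance rate $(\Sigma_1+\Sigma_2-\Sigma_3)/2$, and define the other two rates cyclically. The three processes

$$U_{12}-U_{31},\qquad U_{23}-U_{12},\qquad U_{31}-U_{23}$$

have rates $\Sigma_1,\Sigma_2,\Sigma_3$ and sum to zero. Draw the Brownian increments of group $j$ from their Gaussian conditional law, given that the group's sum $\sum_i\tilde A_t^i\,dW^i$ equals the increment of the $j$th process. On other intervals, and after time $T$, use independent increments.

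Given the past, each group always receives $m$ independent standard Brownian increments. Thus Step 1 applies, and every $Z^i$ has law $\nu$.

We now bound $S=\sum_iZ^i$. Except with probability $n\Pr[\zeta\le t_0]$, we have $A^i_t=\tilde A^i_t$ for all $i$ and $t$. On this event, the good intervals contribute zero to the left-endpoint Riemann sum for $\sum_i\int_0^TA^i_t\,dW^i_t$. Three errors remain.

- The other intervals contribute a term of $L^2$ norm at most $n\sqrt{3\eta Tk}/t_0$, because $\beta_t\le1/t_0$.
- The integrals after time $T$ have total $L^2$ norm at most $n\sqrt{k/T}$, because $A_t\preceq I/t$.
- The discretization error tends to zero in probability with the mesh. Its law for each copy does not depend on the coupling.

The first two bounds are $O(n\sqrt k\,\eta^{1/4}/t_0)$. Recall that $t_0^{-1/2}=\ln(ek)/\sqrt{c_0}$. So, for any prescribed $c_1>0$, a small $c_0$ and a fine mesh give

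$$\Pr[\|S\|\le c_1/k^2]\ge3/4.\tag{7}$$

*Step 3: removing the residual.* Let $\epsilon=c_2/k$ for a small absolute constant $c_2$. For $\|y\|\le1/9$, log-concavity and (F4) give

$$\psi((1-\epsilon)x+\epsilon y)\ge e^{-C\epsilon k}\psi(x).$$

Therefore $(1-\epsilon)Z+\epsilon y$ has law at most $(1-\epsilon)^{-k}e^{C\epsilon k}\nu\le2\nu$.

Given all the $Z^i$, let $y_1$ and $y_2$ each be uniform on the ball of radius $1/9$. This ball overlaps its translate by $v$ in at least a fraction $1-9k\|v\|$ of its volume. We can therefore couple them so that

$$y_1+y_2=-(1-\epsilon)S/\epsilon$$

with conditional probability at least $1-9k\|S\|/\epsilon$.

Put $y_i=0$ for $i>2$, and set $u_i=(1-\epsilon)Z^i+\epsilon y_i$. Each $y_i$ is independent of $Z^i$, so each $u_i$ has law at most $2\nu$. With $c_1=c_2/27$ in (7), their sum is zero with probability at least $\frac34\cdot\frac23=\frac12$. $\square$

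## Appendix D: Proof of Theorem 2

Fix an integer $u\ge\max(2,24/\varepsilon)$, and put

$$J=u^2,\qquad r=4u^3,\qquad H=ur,\qquad M=10\cdot5^{J+1}.$$

Let $\mathbb T=\mathbb R/\mathbb Z$, and use the maximum metric on $\mathbb T^J$. We first construct a function $F$ on $\mathbb T^H\times\mathbb T^J$ and step sizes $\alpha_i,\beta_j$ such that, at every point,

$$F(\xi+\alpha_ie_i,\eta)>F(\xi,\eta+\beta_je_j)\tag{8}$$

for all but a fraction $3/u$ of the pairs $(i,j)$. A sum of sawtooth functions does this at most points. We repair the remaining points with boxes, in the spirit of Toom's (1980) eroders.

*Step 1: phases.* Choose distinct $t_1,\dots,t_H\in(0,1)$. Define $\phi_i:\mathbb T^J\to\mathbb T$ by

$$\phi_i(\eta)=\sum_j\eta_j+\frac1{20J}\sum_j\big(t_i^{2j-1}\cos2\pi\eta_j+t_i^{2j}\sin2\pi\eta_j\big).$$

All partial derivatives lie in $[1/2,3/2]$.

For $\eta\ne\eta'$, the difference $\phi_i(\eta)-\phi_i(\eta')$ is a nonconstant polynomial in $t_i$ of degree at most $2J$. On $[0,1]$ it stays within $1/5$ of its constant term. So it is an integer for at most $2J$ indices $i$.

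By compactness, there is $\alpha\in(0,1)$ with the following property. Whenever $\operatorname{dist}(\eta,\eta')\ge1/M$, at most $2J$ indices satisfy $\operatorname{dist}(\phi_i(\eta),\phi_i(\eta'))\le\alpha$.

Choose all $\alpha_i$ and $\beta_j$ to be reciprocals of distinct primes, with $\alpha_i\le\alpha$ and $\beta_j<\min_i\alpha_i/(2H)$.

*Step 2: sawtooth functions.* With braces denoting the fractional part, let

$$F_0(\xi,\eta)=\sum_i\{\xi_i+\phi_i(\eta)\}<H.$$

Call $i$ *critical* at $(\xi,\eta)$ if its summand is at least $1-\alpha$. Call the point *crowded* if it has at least $r$ critical indices.

A noncritical step in $\xi$ raises $F_0$ by $\alpha_i$. A step in $\eta$ raises it by at most $\frac32H\beta_j<\alpha_i$. Thus $F_0$ satisfies (8) for all noncritical $i$ and all $j$.

For fixed $\xi$, any $1/M$-separated set of crowded $\eta$ has fewer than $2u$ elements. Otherwise we would have $2u$ sets of $r$ critical indices, with pairwise intersections of size at most $2J$. Their union would have more than $2ur-4u^2J=H$ elements, which is impossible.

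*Step 3: boxes.* Color each grid point $s\in(M^{-1}\mathbb Z/\mathbb Z)^J$ by $Ms\bmod5$, and number the colors $c(s)\in\{1,\dots,5^J\}$. On the box of radius $5c(s)/M\le1/10$ around $s$, put

$$G_s(\eta)=H+Jc(s)-\sum_j(\eta_j-s_j)>H,$$

with the differences taken in $[-1/10,1/10]$. Outside the box put $G_s=-\infty$.

Distinct grid points within distance $4/M$ have different colors. The function with the larger color then dominates the other everywhere.

Let $\mathcal S(\xi)$ be the set of grid points within $1/M$ of some $\eta$ for which $(\xi,\eta)$ is crowded. Define

$$F(\xi,\eta)=\max\Big\{F_0(\xi,\eta),\ \max_{s\in\mathcal S(\xi)}G_s(\eta)\Big\}.$$

By Step 2, $\mathcal S(\xi)$ splits into fewer than $2u$ sets of diameter at most $4/M$. So the inner maximum reduces to fewer than $2u$ functions.

Fix $(\xi,\eta)$. A box that does not contain $\eta$ can be entered by at most one of the steps $\beta_je_j$. Discard the fewer than $2u$ indices $j$ that enter one of the retained boxes. There are two cases for the remaining $j$.

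- Suppose that $\eta$ lies in none of the boxes. Then $(\xi,\eta)$ is not crowded, and $F=F_0$ at $(\xi,\eta+\beta_je_j)$. Since $F\ge F_0$, Step 2 gives (8) for all but $r$ indices $i$.
- Otherwise, $F(\xi,\eta)=G_s(\eta)$ for some $s\in\mathcal S(\xi)$. Each remaining step in $\eta$ strictly decreases $F$. Membership of $s$ in $\mathcal S(\xi)$ is witnessed by $r$ critical indices at one crowded point. For every other $i$, we have $s\in\mathcal S(\xi+\alpha_ie_i)$, so $F(\xi+\alpha_ie_i,\eta)\ge F(\xi,\eta)$. Again (8) follows.

The fraction of exceptional pairs is at most $r/H+2u/J=3/u$.

*Step 4: one frequency.* The steps have distinct prime orders, so they generate a finite cyclic group. Identify it with an equally spaced subgroup of $\mathbb T$, and let $a_i,b_j$ be the images of the steps. Transfer $F$ to this subgroup and interpolate linearly.

For any $\theta\in\mathbb T$, the difference $F(\theta+a_i)-F(\theta+b_j)$ is a convex combination of the corresponding differences at the two subgroup points adjacent to $\theta$. So there is $\gamma>0$, independent of $\theta$, such that this difference is at least $\gamma$ for all but a fraction $6/u$ of the pairs. Let $\Phi$ be a trigonometric polynomial uniformly within $\gamma/5$ of this function.

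Take $n_0=H$. Split the positive points into $H$ groups and the negative points into $J$ groups, each of size at most twice the average for its class. By Kronecker's theorem, some $\omega$ makes $\omega x_1\bmod1$ arbitrarily close to $a_i$ on the $i$th positive group and to $b_j$ on the $j$th negative group.

Make these errors small enough to change $\Phi$ by less than $\gamma/5$. Then, for every $\delta$, all but a fraction $24/u\le\varepsilon$ of the data pairs are ranked correctly with margin at least $\gamma/5$.

Finally, $h$ is Lipschitz. Sufficiently small Gaussian noise therefore destroys this margin with probability at most $\varepsilon$, uniformly in $\delta$. $\square$
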